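# A Short Proof of the Risk Expansion and Asymptotic Normality of the Sequencing Variance Estimator for Equally Spaced Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequencing estimator of Dai, Ma, Tong & Zhu (2015) estimates the residual variance in nonparametric regression from repeated measurements. Its two main properties are a second-order expansion of the mean squared error and asymptotic normality. We derive both from one elementary identity: the estimator is the average of the squared errors, plus its bias, plus a remainder uncorrelated with that average. As in the original work, the design is balanced and equally spaced, the errors are independent and identically distributed, and the mean function has a bounded second derivative. The proof needs only the first-order limit of the least squares weights and the classical central limit theorem. It also weakens the conditions for normality. A finite fourth moment suffices and, with $n$ design points and a fixed number of repeats, the bandwidth may tend to infinity at any rate $o(n^{5/6})$.

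KEY WORDS: Asymptotic normality; Difference-based estimator; Mean squared error; Orthogonal decomposition; Repeated measurements.

## 1 Introduction

Suppose that $m$ responses are recorded at each of the points $x_i=i/n$, according to the model

$$Y_{ij}=f(x_i)+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1}$$

Here $f$ is an unknown function on $[0,1]$, and the errors are independent copies of a variable $\varepsilon$ with mean zero, variance $\sigma^2$ and finite fourth moment. If $f$ were known, one could estimate $\sigma^2$ by the average $\hat\sigma_0^2$ of the squared errors, whose variance is $\mathrm{Var}(\varepsilon^2)/(mn)$. Difference-based methods try to approach this benchmark without fitting $f$.

For $m=1$, the estimators of Rice (1984), Gasser, Sroka & Jennen-Steinmetz (1986) and Hall, Kay & Titterington (1990) use differences of a fixed order and do not reach the benchmark (Dette, Munk & Wagner 1998). Müller & Stadtmüller (1999) and Tong & Wang (2005) combined a growing number of lags by regression. Tong & Wang (2005) expanded the mean squared error (MSE) of their estimator to second order, and Tong, Ma & Wang (2013) proved its asymptotic normality under a sixth moment condition. Dai et al. (2015) extended the construction to general $m$ and called it the sequencing method. Their main results are the MSE expansion (their Theorem 2) and the normal limit with the benchmark variance (their Theorem 4).

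The proofs of these results known to us, including those for $m=1$, work with the matrix of a quadratic form. Dai et al. (2015) evaluate six sums of regression weights, one of them to second order. From these they estimate four matrix expressions, which they insert in the MSE formula of Dette et al. (1998). For normality they split off a Toeplitz matrix and apply the limit theorem of Whittle (1964) for quadratic forms. That argument assumes a moment of order above four and a bandwidth $b=n^\vartheta$ with $0<\vartheta<1/2$, which excludes the optimal bandwidth.

In this paper we subtract $\hat\sigma_0^2$ before making any approximation. The difference is exactly uncorrelated with $\hat\sigma_0^2$, so the second-order terms in the variance of the estimator become the leading terms in the variance of the difference. Two Riemann sums then give the constants. The same calculation shows that the difference is negligible, and so reduces normality to the central limit theorem for $\hat\sigma_0^2$.

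Several ingredients have precedents. Separating single-observation terms from products is the decomposition of Hoeffding (1948). Comparison with the average squared error is the approach of Müller, Schick & Wefelmeyer (2003) and Du & Schick (2009) to the first-order theory of covariate-matched estimators. Hao, Niu & Xiao (2021) obtained exact risks whose first term is the variance of $\hat\sigma_0^2$, for piecewise constant means with the data placed on a circle. Difference-based estimators are interpreted as kernel estimators in Wang & Yu (2017). Our contribution is to use the exact orthogonality to obtain both theorems for the sequencing estimator, boundary constant included, from one first-order calculation.

Section 2 defines the estimator and states the results. Section 3 compares the argument with the earlier one. The Appendices contain complete proofs, which use no result from the papers cited above.

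## 2 Main Results

Let the bandwidth $b$ be an integer with $2\le b\le n/2$, and write

$$N=mn,\qquad L=mb,\qquad V=\mathrm{Var}(\varepsilon^2)=(\gamma_4-1)\sigma^4,$$

where $\gamma_4=E(\varepsilon^4)/\sigma^4$. As in Dai et al. (2015), we take $1<\gamma_4<\infty$. Limits are taken as $n\to\infty$ with $f$ and the law of $\varepsilon$ fixed. The number $m\ge1$ may be fixed or may vary with $n$, since all $O$ and $o$ terms below are uniform in $m$.

### 2.1 Sequencing Method

List the data in one sequence by setting $Z_{(i-1)m+j}=Y_{ij}$, and index the errors in the same way. Then $Z_l=f_l+\varepsilon_l$ for $l=1,\ldots,N$, where $f_l=f(t_l)$ and $t_l=\lceil l/m\rceil/n$. For $r=1,\ldots,b$, let

$$P_r=\{(k,l):1\le k<l\le N,\ (r-1)m<l-k\le rm\}.$$

The indices of $Y_{ij}$ and $Y_{i'j'}$ form a pair in $P_r$ exactly when $i'-i=r$ and $j'\le j$, or $i'-i=r-1$ and $j'>j$. Thus $P_r$ contains each design pair $(x_i,x_{i+r})$ exactly $m(m+1)/2$ times and each design pair $(x_i,x_{i+r-1})$ exactly $m(m-1)/2$ times. The size of $P_r$ and the average of $(t_l-t_k)^2$ over $P_r$ are therefore

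$$c_r=m^2(n-r)+\frac{m(m-1)}2,\qquad d_r=\lambda_r\frac{r^2}{n^2}+(1-\lambda_r)\frac{(r-1)^2}{n^2}, \tag{2}$$

where $\lambda_r=m(m+1)(n-r)/(2c_r)\in(0,1]$ is the proportion of pairs of the first kind. In particular, the $d_r$ are distinct.

The sequencing method regresses the Rice-type estimators

$$\hat\sigma^2_{\rm Rt}(r)=\frac1{2c_r}\sum_{(k,l)\in P_r}(Z_l-Z_k)^2,\qquad r=1,\ldots,b,$$

on $d_r$, with weights $w_r=c_r/s_b$, where $s_b=\sum_{r=1}^b c_r$. The estimator is the fitted intercept, denoted by $\hat\sigma_3^2$ in Dai et al. (2015). With $\bar d=\sum_r w_rd_r$, it is

$$\hat\sigma^2=\sum_{r=1}^b w_r\tau_r\hat\sigma^2_{\rm Rt}(r),\qquad \tau_r=1-\frac{\bar d\,(d_r-\bar d)}{\sum_{s=1}^b w_s(d_s-\bar d)^2}. \tag{3}$$

Since $\sum_r w_r(d_r-\bar d)=0$, the coefficients satisfy

$$\sum_{r=1}^b w_r\tau_r=1,\qquad \sum_{r=1}^b w_r\tau_rd_r=0. \tag{4}$$

### 2.2 Orthogonal Representation

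Let $B=E(\hat\sigma^2)-\sigma^2$ be the bias, and define the remainder $R$ by

$$\hat\sigma^2=\hat\sigma_0^2+B+R,\qquad \hat\sigma_0^2=\frac1N\sum_{l=1}^N\varepsilon_l^2. \tag{5}$$

Clearly $E(R)=0$. The following theorem, proved in Appendix 1, describes the random part of the estimator.

**Theorem 1.** *Consider model (1), with equally spaced design and $E(\varepsilon^4)<\infty$.*

*(i) For every $f$, the remainder $R$ is uncorrelated with $\hat\sigma_0^2$. Hence $\mathrm{Var}(\hat\sigma^2)=V/N+E(R^2)$.*

*(ii) If $f$ is Lipschitz, $b\to\infty$ and $b/n\to0$, then*

$$E(R^2)=\frac{9\sigma^4}{4NL}+\frac{9LV}{112N^2}+o\Big(\frac1{NL}+\frac L{N^2}\Big). \tag{6}$$

The first term in (6) comes from products of distinct errors. The second arises because observations near the ends of the sequence belong to fewer pairs than the others.

### 2.3 Asymptotic MSE and Optimal Bandwidth

To obtain the MSE it remains only to bound $B$, which is done in Appendix 2.

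**Theorem 2.** *Consider model (1), with equally spaced design and $E(\varepsilon^4)<\infty$. If $f''$ exists and is bounded, $b\to\infty$ and $b/n\to0$, then*

$$\mathrm{Bias}(\hat\sigma^2)=O(b^3/n^3), \tag{7}$$

$$\mathrm{Var}(\hat\sigma^2)=\frac V{mn}+\frac{9\sigma^4}{4m^2nb}+\frac{9bV}{112mn^2}+o\Big(\frac1{m^2nb}+\frac b{mn^2}\Big), \tag{8}$$

$$\mathrm{MSE}(\hat\sigma^2)=\frac V{mn}+\frac{9\sigma^4}{4m^2nb}+\frac{9bV}{112mn^2}+o\Big(\frac1{m^2nb}+\frac b{mn^2}\Big)+O\Big(\frac{b^6}{n^6}\Big). \tag{9}$$

For fixed $m$ this is Theorem 2 of Dai et al. (2015). Balancing the second and third terms of (9) gives their optimal bandwidth $b_{opt}=\{28n\sigma^4/(mV)\}^{1/2}$.

### 2.4 Asymptotic Normality

**Theorem 3.** *Under the assumptions of Theorem 2, suppose also that $mb^6/n^5\to0$. Then $mn\,E(\hat\sigma^2-\hat\sigma_0^2)^2\to0$ and*

$$\sqrt{mn}\,(\hat\sigma^2-\sigma^2)\xrightarrow{\mathcal D}\mathcal N\{0,(\gamma_4-1)\sigma^4\}. \tag{10}$$

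*In particular, if $m$ is fixed and $b=\lfloor n^\vartheta\rfloor$ with $0<\vartheta<5/6$, then*

$$\sqrt n\,(\hat\sigma^2-\sigma^2)\xrightarrow{\mathcal D}\mathcal N\{0,(\gamma_4-1)\sigma^4/m\}.$$

This contains Theorem 4 of Dai et al. (2015), which assumes $\vartheta<1/2$ and a finite moment of order $4+2\delta$ for some $\delta>0$. For fixed $m$, the wider range includes $b_{opt}$ and their recommended choice $b=\lfloor n^{1/2}\rfloor$. Appendix 3 gives the proof, followed by an example showing that the condition $mb^6/n^5\to0$ cannot be weakened.

## 3 Conclusion

For the balanced, equally spaced design, representation (5) yields both main theorems on the sequencing estimator. It shortens the earlier proof in two places.

The first is the variance. Let $v_l$ be the coefficient of $\varepsilon_l^2$ in the estimator. A direct evaluation of $\sum_l v_l^2$ to the accuracy of (8) requires the common interior value of $v_l$ to second order, and hence a second-order expansion of the regression weights. But $\sum_l v_l=1$, so $\sum_l v_l^2=1/N+\sum_l(v_l-1/N)^2$. The interior value drops out of the centered sum of squares, and its expansion is no longer needed.

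The second is normality. The earlier proof treats the centering error of the Toeplitz part and the boundary correction separately. Each has order $b/n$, which leads to the restriction $\vartheta<1/2$. Their expectations in fact cancel, and (5) keeps them together. Moreover, the products of distinct errors are negligible in mean square, so no limit theorem for quadratic forms is required.

We have not treated unbalanced or unequally spaced designs. The efficiency bound in Section 3 of Dai et al. (2015) is a separate statement about the model, and is neither used nor reproved here.

## References

Dai, W., Ma, Y., Tong, T. and Zhu, L. (2015). Difference-based variance estimation in nonparametric regression with repeated measurement data, *Journal of Statistical Planning and Inference* **163**: 1–20.

Dette, H., Munk, A. and Wagner, T. (1998). Estimating the variance in nonparametric regression - what is a reasonable choice?, *Journal of the Royal Statistical Society, Series B* **60**: 751–764.

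Du, J. and Schick, A. (2009). A covariate-matched estimator of the error variance in nonparametric regression, *Journal of Nonparametric Statistics* **21**: 263–285.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression, *Biometrika* **73**: 625–633.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression, *Biometrika* **77**: 521–528.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model, arXiv:2108.09431.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics* **19**: 293–325.

Müller, H. G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression, *Annals of Statistics* **27**: 299–337.

Müller, U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic, *Statistics* **37**: 179–188.

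Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function, *Bernoulli* **19**: 1839–1854.

Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares, *Biometrika* **92**: 821–830.

Wang, W. and Yu, P. (2017). Asymptotically optimal differenced estimators of error variance in nonparametric regression, *Computational Statistics & Data Analysis* **105**: 125–143.

Whittle, P. (1964). On the convergence to normality of quadratic forms in independent variables, *Theory of Probability and Its Applications* **9**: 103–108.

## Appendix 1: Proof of Theorem 1

**Proof of (i):** Put $a_p=\tau_{\lceil p/m\rceil}/s_b$ for $1\le p\le L$, and $a_p=0$ for $p>L$. By (3) and (4),

$$\hat\sigma^2=\frac12\sum_{k<l}a_{l-k}(Z_l-Z_k)^2,\qquad \sum_{k<l}a_{l-k}=1,$$

where $k$ and $l$ run over $1,\ldots,N$. Define

$$v_l=\frac12\sum_{k\ne l}a_{|l-k|},\qquad g_l=\sum_{k\ne l}a_{|l-k|}(f_l-f_k).$$

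Then $\sum_l v_l=1$, and $\sum_l g_l=0$ by antisymmetry. Substituting $Z_l=f_l+\varepsilon_l$ and expanding the squares gives (5) with

$$B=\frac12\sum_{k<l}a_{l-k}(f_l-f_k)^2 \tag{11}$$

and $R=R_1+R_2+R_3$, where the three terms

$$R_1=-\sum_{k<l}a_{l-k}\varepsilon_k\varepsilon_l,\qquad R_2=\sum_l\Big(v_l-\frac1N\Big)\varepsilon_l^2,\qquad R_3=\sum_l g_l\varepsilon_l$$

have mean zero. By independence, the products $\varepsilon_k\varepsilon_l$ with $k<l$ are uncorrelated with one another and with every $\varepsilon_j$ and $\varepsilon_j^2$. So $R_1$ is uncorrelated with $\hat\sigma_0^2$, $R_2$ and $R_3$. Finally,

$$\mathrm{Cov}(\hat\sigma_0^2,R_2+R_3)=\frac VN\sum_l\Big(v_l-\frac1N\Big)+\frac{E(\varepsilon^3)}N\sum_l g_l=0.\qquad\square$$

For part (ii) we need the limiting shape of the weights. The polynomial below is implicit in the weight sums of Tong & Wang (2005) and Dai et al. (2015).

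**Lemma 1.** *Let $K(u)=(9-15u^2)/4$. If $b\to\infty$ and $b/n\to0$, then, uniformly in $1\le r\le b$ and $1\le p\le L$,*

$$bw_r=1+o(1),\qquad \tau_r=K(r/b)+o(1),\qquad NL\,a_p=K(p/L)+o(1).$$

*Proof.* By (2), $m^2(n-b)\le c_r\le m^2n$. This gives the first claim and $s_b/(NL)\to1$. The value of $\tau_r$ is unchanged when every $d_r$ is replaced by $u_r=n^2d_r/b^2$, and (2) gives $|u_r-(r/b)^2|\le2/b$. By Riemann sums, the weighted mean of the $u_r$ tends to $1/3$ and their weighted variance to $1/5-1/9=4/45$. Hence

$$\tau_r=1-\frac{1/3}{4/45}\Big(\frac{r^2}{b^2}-\frac13\Big)+o(1)=K(r/b)+o(1).$$

The last claim follows because $\lceil p/m\rceil/b$ is within $1/b$ of $p/L$. $\square$

**Proof of (ii):** We treat the three terms in turn, using $L/N=b/n\to0$.

(a) There are $N-p$ pairs at lag $p$. By Lemma 1,

$$E(R_1^2)=\sigma^4\sum_{p=1}^L(N-p)a_p^2=\frac{\sigma^4}{NL}\Big\{\int_0^1K^2+o(1)\Big\},$$

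and $\int_0^1K^2=(81-90+45)/16=9/4$.

(b) Let $T_l=\sum_{p\ge l}a_p$, which vanishes for $l>L$. Index $l$ has $l-1$ indices to its left and $N-l$ to its right, so

$$v_l=T_1-\tfrac12(T_l+T_{N+1-l}).$$

The $v_l$ have average $1/N$, and their centered sum of squares is unaffected by the additive constant $T_1$. Also $T_lT_{N+1-l}=0$, because $2L\le N$. Therefore

$$E(R_2^2)=V\sum_{l=1}^N\Big(v_l-\frac1N\Big)^2=V\Big\{\frac12\sum_{l=1}^LT_l^2-\frac1N\Big(\sum_{l=1}^LT_l\Big)^2\Big\}.$$

By Lemma 1, $NT_l=G(l/L)+o(1)$ uniformly in $l\le L$, where $G(u)=\int_u^1K=(4-9u+5u^3)/4$. The subtracted term is thus $O(L^2/N^3)=o(L/N^2)$, and

$$E(R_2^2)=\frac{LV}{N^2}\Big\{\frac12\int_0^1G^2+o(1)\Big\}.$$

The constant is

$$\frac12\int_0^1G^2=\frac1{32}\Big(16-36+27+10-18+\frac{25}7\Big)=\frac9{112}.$$

(c) The sum defining $g_l$ has at most $2L$ nonzero terms. In each, the weight is $O\{1/(NL)\}$ and $|t_l-t_k|\le L/N$. Since $f$ is Lipschitz, $g_l=O(L/N^2)$ uniformly in $l$. Hence

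$$E(R_3^2)=\sigma^2\sum_l g_l^2=O(L^2/N^3)=o(L/N^2).$$

By (b), (c) and the Cauchy–Schwarz inequality, $E(R_2R_3)=o(L/N^2)$. As $R_1$ is uncorrelated with $R_2$ and $R_3$, we obtain $E(R^2)=E(R_1^2)+E(R_2^2)+o(L/N^2)$, which is (6). $\square$

## Appendix 2: Proof of Theorem 2

Since $f''$ is bounded on $[0,1]$, so is $f'$. Put $A=n^{-1}\sum_{i=1}^n f'(x_i)^2$. Uniformly in $0\le s\le b$ and $1\le i\le n-s$, Taylor's theorem gives

$$f(x_{i+s})-f(x_i)=\frac sn\{f'(x_i)+O(b/n)\}.$$

Deleting at most $b$ of $n$ bounded numbers changes their average by $O(b/n)$. Therefore

$$M_s:=\frac1{n-s}\sum_{i=1}^{n-s}\{f(x_{i+s})-f(x_i)\}^2=A\frac{s^2}{n^2}+O(b^3/n^3).$$

By the description of $P_r$ in Section 2.1, the average of $(f_l-f_k)^2$ over $P_r$ is $\lambda_rM_r+(1-\lambda_r)M_{r-1}$. By (2), this equals $Ad_r+O(b^3/n^3)$ uniformly in $r$. The $\tau_r$ are bounded by Lemma 1, so (11) gives

$$B=\frac12\sum_{r=1}^b w_r\tau_r\{\lambda_rM_r+(1-\lambda_r)M_{r-1}\}=\frac A2\sum_{r=1}^b w_r\tau_rd_r+O(b^3/n^3). \tag{12}$$

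The last sum is zero by (4), which proves (7). Theorem 1 with $N=mn$ and $L=mb$ gives (8), and adding $B^2$ gives (9). $\square$

## Appendix 3: Proof of Theorem 3

By (5), (6) and (7),

$$N\,E(\hat\sigma^2-\hat\sigma_0^2)^2=NB^2+N\,E(R^2)=O\Big(\frac{mb^6}{n^5}+\frac1{mb}+\frac bn\Big)\to0.$$

The variables $\varepsilon_l^2$ are independent and identically distributed with mean $\sigma^2$ and finite variance $V$. The classical central limit theorem gives $\sqrt N(\hat\sigma_0^2-\sigma^2)\xrightarrow{\mathcal D}\mathcal N(0,V)$, and (10) follows by Slutsky's theorem. $\square$

**Remark.** To see that the bandwidth condition is sharp, take $f(x)=x^2$, with $b\to\infty$ and $b/n\to0$. Direct summation gives

$$M_s=\frac{s^2}{n^2}\Big(A-\frac{2s}{3n}+\frac{s^2}{3n^2}\Big).$$

The first equality in (12), together with (4) and Lemma 1, then yields

$$B=-\frac{b^3}{3n^3}\Big\{\int_0^1u^3K(u)\,du+o(1)\Big\}=\Big\{\frac1{48}+o(1)\Big\}\frac{b^3}{n^3}.$$

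By (5) and (6), $\sqrt N(\hat\sigma^2-\sigma^2-B)\xrightarrow{\mathcal D}\mathcal N(0,V)$. For this $f$, therefore, (10) holds if and only if $\sqrt N B\to0$, that is, if and only if $mb^6/n^5\to0$.
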